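\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}\ }

\begin{document}

\title{Optimal confidence estimators and significance tests\\ at small error probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-sided confidence estimators and tests of level $\alpha(n)$ in a smooth one-parameter family are compared with the Neyman--Pearson bound. The criterion is the largest ratio of error probabilities of the second kind, over the alternatives at which the bound is at least $\beta(n)$. For $\beta(n)\le\alpha(n)$ and non-zero statistical curvature, a single procedure can make this ratio tend to one if and only if $\ln(1/\beta(n))=o(\sqrt n)$. Beyond this zone the smallest attainable ratio is determined up to a factor $1+o(1)$, for error probabilities with comparable logarithms and down to exponentially small ones. At the boundary of the zone a limit problem arises in which tests become probability densities and risks become R\'enyi divergences. Among smooth shift families, only the normal and log-gamma families escape the loss.
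\end{abstract}

\section{Introduction}

Local asymptotic normality provides one-sided tests which attain the power envelope at all alternatives at once, and hence asymptotically uniformly most accurate confidence estimators. The envelope is attained up to an additive term $o(1)$, which says little when the error probabilities are themselves small. Richter \cite{Ri} showed that, in a shift family, skewness and kurtosis corrections make the two error probabilities of the sample mean procedure asymptotically \emph{equivalent} to prescribed null sequences $\alpha(n)$ and $\beta(n)$. He proposed to carry this refinement of the local theory further. The present paper treats the optimality question that belongs to it. Can one procedure attain the Neyman--Pearson bound at all alternatives up to a factor $1+o(1)$? If not, what is the best factor?

The answer to the first question is affirmative in the zone $o(n^{1/4})$ for the Gaussian quantiles, which is also where the first kind adjustment of \cite{Ri} ends. In a curved family it is negative in every larger zone, for all procedures. There we find the best factor, including its constant, and construct procedures attaining it.

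For a fixed level, the additive loss of power is of order $1/n$ and is governed by the curvature of Efron \cite{Ef}; see Pfanzagl \cite{Pf} and Kumon and Amari \cite{KA}. For vanishing levels, Kallenberg \cite{Ka} found the order $n^{-1}|\ln\alpha(n)|^{3/2}$ for the additive shortcoming of the locally most powerful test. Ermakov obtained sharp efficiency bounds within the zone $o(n^{1/6})$ in \cite{Er1,Er2}, and his recent work \cite{Er3} treats the whole moderate deviation zone on the logarithmic scale. On that scale, ignorance of the alternative may cost nothing, as in Hoeffding \cite{Ho}. Ratio criteria of the kind used below were proposed, and studied on the logarithmic scale, in \cite{FM,LM}. Sharp asymptotics for two simple hypotheses are classical \cite{ET}. We know of no earlier determination of the threshold or of the exact minimax ratio.

Let $X_1,\dots,X_n$ be i.i.d. with law $dP_\theta=e^{\ell_\theta}dP_0$, $|\theta|\le\theta_0$, where $\ell_0=0$ and $\ell_\theta(x)$ is three times continuously differentiable in $\theta$. Primes denote derivatives in $\theta$. We assume throughout that, for some $\lambda>0$,
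\begin{equation}\label{C}
E_0e^{\lambda M}<\infty,\qquad I=E_0(\ell_0')^2>0,\qquad\text{where }
M=1+\max_{1\le k\le3}\sup_{\theta}|\ell^{(k)}_\theta|.
\end{equation}
Efron's curvature $\kappa\ge0$ at $\theta=0$ is given by
\[
\kappa^2=I^{-2}\min_{c_0,c_1}E_0(\ell_0''-c_0-c_1\ell_0')^2 .
\]
The leading example is a shift family with a positive density $f$, where $\ell_\theta(x)=\ln f(x-\theta)-\ln f(x)$. Condition \eqref{C} holds, for instance, for the normal, log-gamma, logistic and Student densities.

For a possibly randomized test $\psi$ of $\theta=0$, put $\beta_n(\psi,\theta)=E_\theta(1-\psi)$. Let $\beta_n^*(\theta)$ be its minimum over all tests of level $\alpha(n)$, that is, with $E_0\psi\le\alpha(n)$. Write
\[
a=z_{1-\alpha(n)},\qquad b=z_{1-\beta(n)}
\]
for the standard Gaussian quantiles. Except in Theorem \ref{T5}, we assume that $a$ and $b$ are bounded below by a positive constant and are $o(\sqrt n)$. The counterpart of the modified local alternative of \cite{Ri} is
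\[
\theta_n=\min\{\theta>0:\ \beta^*_n(\theta)\le\beta(n)\}.
\]
It exists for large $n$ and tends to zero, since at a fixed small $\theta$ both errors can be made exponentially small. The quantity to be studied is
\begin{equation}\label{R}
R_n=\inf_{\psi:\,E_0\psi\le\alpha(n)}\ \sup_{0<\theta\le\theta_n}\frac{\beta_n(\psi,\theta)}{\beta_n^*(\theta)}\ \ge 1 .
\end{equation}

\section{Confidence estimation}

In a shift family, a test $\psi$ yields the confidence estimator consisting of all $\mu$ such that $\psi$ accepts the sample $X_1-\mu,\dots,X_n-\mu$. It misses the true parameter with probability $E_0\psi$, and it covers the false value lying $\theta$ below the true one with probability $\beta_n(\psi,\theta)$. Conversely, every confidence estimator yields a test. Thus $R_n$ is the least factor by which the false covering probabilities of a single confidence estimator exceed their individual minima. The theorems of this section hold for every family satisfying \eqref{C}.

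\subsection{The zone of uniform accuracy}

Let $g_1=E_0(\ell_0')^3/I^{3/2}$ be the skewness of the score. The first kind adjustment of \cite{Ri}, applied to the scores, gives the test $\psi_n^{(1)}$ which rejects if
\[
\frac1{\sqrt{nI}}\sum_{i=1}^n\ell_0'(X_i)>a+\frac{g_1a^2}{6\sqrt n}.
\]

\begin{theorem}\label{T1}
{\rm(i)} If $a+b=o(n^{1/4})$, then $R_n\to1$. Moreover, $E_0\psi^{(1)}_n\sim\alpha(n)$, and $\beta_n(\psi_n^{(1)},\theta)\sim\beta_n^*(\theta)$ uniformly in $0<\theta\le\theta_n$.

{\rm(ii)} If $\kappa>0$ and $a=O(b)$, then $R_n\to1$ if and only if $b=o(n^{1/4})$.
\end{theorem}

Part (ii) includes a fixed level, such as $\alpha=0.05$. Its criterion can be written as $\ln(1/\beta(n))=o(\sqrt n)$.

\subsection{The loss outside this zone}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put
\[
\Delta_n=\frac{\kappa\,ab}{2\sqrt n},\qquad
F(q;\rho,t)=\int\varphi(z-t)^{1+\rho}q(z)^{-\rho}\,dz .
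\]
For a probability density $q$, the number $\rho^{-1}\ln F(q;\rho,t)\ge 0$ is the R\'enyi divergence of order $1+\rho$ of $N(t,1)$ from $q$.

\begin{theorem}\label{T2}
If $b/a\to r\in(0,\infty)$ and $\Delta_n\to\Delta\in(0,\infty)$, then
\[
R_n\to R(r,\Delta)=\inf_q\sup_{0<\rho\le r}F(q;\rho,\rho\Delta/r),
\]
where $q$ ranges over the probability densities on the real line. One has $1<R(r,\Delta)<\infty$.
\end{theorem}

\begin{theorem}\label{T3}
If $b/a\to r\in(0,\infty)$ and $\Delta_n\to\infty$, then $\ln R_n\sim r\ln\Delta_n$. If also $a=o(\sqrt n/\ln n)$, then
\[
R_n\sim\frac1{\sqrt{1+r}}\Big(\frac{\Delta_n}{\sqrt{2\pi}\,\ln\Delta_n}\Big)^{b/a}.
\]
\end{theorem}

For example, if $\kappa>0$ and $\alpha(n)=\beta(n)=\exp\{-n^{2\gamma}\}$ with $\frac14<\gamma<\frac12$, then
\[
R_n\sim\frac{\kappa\,n^{2\gamma-1/2}}{\sqrt\pi\,(4\gamma-1)\ln n}.
\]
For the logistic shift family $\kappa^2=1/5$, and for the Cauchy shift family $\kappa^2=5/2$.

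\begin{remark}
The bound in Theorem \ref{T3} is attained by the unions of Neyman--Pearson regions defined in \eqref{opt} below. If $f$ is log-concave, these tests and $\psi_n^{(1)}$ are non-decreasing in every observation, so the corresponding confidence estimators are half-lines. The precise size of $R_n$ outside the zone of Theorem \ref{T1} is not determined here when $b/a$ tends to $0$ or $\infty$.
\end{remark}

\section{Testing}

\subsection{The limit problem at the boundary}

In this subsection the assumptions of Theorem \ref{T2} are in force, and $\nu=\Delta/r$. For $0<\rho\le r$, call alternatives $\vartheta_n$ a \emph{$\rho$-sequence} if $\sqrt{nI}\,\vartheta_n/a\to1+\rho$. The next theorem describes all attainable limits of relative errors. It plays the role that the representation of tests in the Gaussian shift experiment plays for additive errors.

\begin{theorem}\label{T4}
{\rm(i)} For any tests $\psi_n$ of level $\alpha(n)$ there are a subsequence and a probability density $q$ such that, along this subsequence, for all $\rho\in(0,r]$ and all $\rho$-sequences,
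\[
\liminf\frac{\beta_n(\psi_n,\vartheta_n)}{\beta_n^*(\vartheta_n)}\ge F(q;\rho,\nu\rho).
\]
{\rm(ii)} For every probability density $q$ and every $\eta>0$ there are tests $\psi_n$ of level $\alpha(n)$ such that, for all $\rho\in(0,r]$ and all $\rho$-sequences,
\[
\limsup\frac{\beta_n(\psi_n,\vartheta_n)}{\beta_n^*(\vartheta_n)}\le(1+\eta)F(q;\rho,\nu\rho).
\]
\end{theorem}

Let $\mathcal L(\theta)=\sum\ell_\theta(X_i)$, and let $\hat\theta$ maximize $\mathcal L$ on $[0,\theta_0]$, where $\theta_0$ is sufficiently small. The score, likelihood ratio and Wald tests reject for large values of $\mathcal L'(0)$, $\mathcal L(\hat\theta)$ and $\hat\theta$, respectively. They correspond to Gaussian densities $q$.

\begin{corollary}\label{K1}
Put $\rho_0=-1,0,1$ for the score, likelihood ratio and Wald test, respectively. For any critical values that keep the level $\alpha(n)$, and every $\rho$-sequence,
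\[
\liminf\frac{\beta_n(\psi_n,\vartheta_n)}{\beta_n^*(\vartheta_n)}\ge\exp\Big\{\frac{\nu^2}2\,\rho(1+\rho)(\rho-\rho_0)^2\Big\}.
\]
\end{corollary}

\begin{remark}
Theorems \ref{T2} and \ref{T3} and a diagonal argument show that $R(r,\Delta)$ has the order $(\Delta/\ln\Delta)^r$ as $\Delta\to\infty$. The worst ratio of each classical test grows at least exponentially in $\Delta^2$. No adjustment of its quantile can remove this loss.
\end{remark}

\subsection{Exponentially small levels}\label{S32}

Let $\kappa>0$ and $\e=a/\sqrt n$. Put $\bar\ell_\theta=\ell_\theta/\theta$, $\bar\ell_0=\ell_0'$, and $K(\tau,\theta)=\ln E_0\exp\{\tau\bar\ell_\theta\}$. For small $\e$ and $\theta$, let $\tau>0$ solve
\begin{equation}\label{tau}
\tau K_\tau(\tau,\theta)-K(\tau,\theta)=\e^2/2,
\end{equation}
and define
\[
dQ_\theta=e^{\tau\bar\ell_\theta-K(\tau,\theta)}dP_0,\qquad
h_\theta=\frac\tau\e\big(\bar\ell_\theta-K_\tau(\tau,\theta)\big),\qquad
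\rho(\theta)=\frac\theta\tau-1,
\]
\[
v(\theta)^2=\Var_{Q_\theta}h_\theta,\qquad j(\theta)^2=\Var_{Q_\theta}h_\theta'.
\]
The dependence on $\e$ is suppressed, and $\theta$-derivatives are taken with $\e$ fixed. The laws $Q_\theta$ form a curve at Kullback--Leibler distance $\e^2/2$ from $P_0$. Its Fisher information is $\e^2j^2$.

\begin{theorem}\label{T5}
The following holds if $\e_0$ and $\theta_0$ are sufficiently small. Let $0<\e\le\e_0$, and assume that either $\e\to0$, or $\bar\ell_\theta(X_1)$ is non-lattice for all $|\theta|\le\theta_0$. Define $R_n$ by \eqref{R} with any $\theta_n\in(0,\theta_0/2]$ such that
\[
r_n=\rho(\theta_n)\to r\in(0,\infty),\qquad d_n=\frac{r_n\,a\,j(\theta_n)}{\rho'(\theta_n)}\to\infty .
\]
Then
\[
R_n\sim\frac1{\sqrt{1+r}}\Big(\frac{d_n}{\sqrt{2\pi}\,\ln d_n}\Big)^{r_n}.
\]
\end{theorem}

In particular, for fixed $\e$ and a fixed range of alternatives, $R_n$ is equivalent to an explicit multiple of $(\sqrt n/\ln n)^r$. The non-lattice condition holds automatically in our shift families, since there $\bar\ell_\theta$ is a continuous non-constant function of $x$.

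\section{Application to exponential families}

In a one-parameter exponential family there is a uniformly most powerful test, so $R_n=1$. There $\kappa=0$, and $\psi_n^{(1)}$ is the test of Proposition 1 in \cite{Ri}. A curved exponential family satisfies \eqref{C} if $I>0$ and its natural parameter is a $C^3$ curve in the interior of the natural parameter space. Thus the loss described above occurs in every such family with $\kappa>0$.

Ferguson \cite{Fe} characterized the shift families that are one-parameter exponential families. They are generated by the normal law and by the log-gamma laws, by which we mean the laws of $c_0+c_1\ln Y$ with $c_1\ne0$ and $Y$ gamma distributed. These turn out to be the only exceptions. Below, the Osipov-type condition of order $\gamma$ is taken in the form $a+b=o(n^\gamma)$, in which it is used in \cite{Ri}.

\begin{corollary}\label{K2}
Let a shift family with a positive density $f$ satisfy \eqref{C}, and let $0<\gamma\le\frac12$. Then $R_n\to1$ for all $\alpha(n),\beta(n)$ satisfying the Osipov-type condition of order $\gamma$ if and only if $\gamma\le\frac14$ or $f$ is normal or log-gamma.
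\end{corollary}

\section{Proofs}

We write $P_\theta,Q_\theta$ also for the product laws, and $c,C$ for positive constants not depending on $n$. Uniform statements are obtained by passing to subsequences along which all bounded parameters converge. We assume $\kappa>0$, except in the proofs of Theorem \ref{T1}(i) and Corollary \ref{K2}.

\pf{Preparations}
Since $\bar\ell_\theta=\int_0^1\ell'_{s\theta}\,ds$, this function and its first two derivatives are bounded by $M$. Hence $K$ and its $\tau$-derivatives are $C^2$ near the origin. With $\tau=\e w$, equation \eqref{tau} becomes
\[
2w^2\int_0^1sK_{\tau\tau}(s\e w,\theta)\,ds=1 .
\]
The implicit function theorem gives a $C^2$ solution $w(\e,\theta)$ with $w(0,0)=I^{-1/2}$. On a small rectangle $[0,\e_0]\times[-\theta_0,\theta_0]$, therefore, $h,h',h''$ are bounded by $CM$. Also, $h$ and $h'$ change by $o(1)M$ when $(\e,\theta)$ changes by $o(1)$.

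For one observation, $dQ_\theta=\exp\{\e h_\theta+\e^2/2\}dP_0$. Differentiating $E_0e^{\e h}=e^{-\e^2/2}$ and $E_0he^{\e h}=0$ gives
\begin{equation}\label{orth}
E_{Q_\theta}h_\theta=E_{Q_\theta}h_\theta'=E_{Q_\theta}h_\theta h_\theta'=0,
\end{equation}
and by continuity this holds also for $\e=0$. At the origin, $h=\ell_0'/\sqrt I$ and $h'=\ell_0''/(2\sqrt I)+c_0+c_1\ell_0'$ for certain constants $c_0,c_1$. By \eqref{orth}, $v=1$ and $j=\kappa\sqrt I/2$ there. We may thus assume that $v$, $j$ and $\e\rho'=(1-\theta w'/w)/w$ are continuous and positive on the rectangle.

Put
\[
U_\theta=\e\sum_{i=1}^nh_\theta(X_i)+\ln v(\theta),\qquad
N_\theta=a\,v(\theta)\sqrt{2\pi}\;Q_\theta,\qquad \bar\alpha=\varphi(a)/a .
\]
Using $K(\theta,\theta)=0$ and Taylor's formula, we obtain the exact identities
\begin{equation}\label{tilt}
dP_0=\bar\alpha\,e^{-U_\theta}dN_\theta,\qquad dP_\theta=A_\theta\,e^{\rho(\theta)U_\theta}dN_\theta,
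\end{equation}
where
\[
A_\theta=\frac{e^{-D_\theta}}{a\,v(\theta)^{1+\rho(\theta)}\sqrt{2\pi}},\qquad
D_\theta=n\int_\tau^\theta(\theta-s)K_{\tau\tau}(s,\theta)\,ds\ge0 .
\]

\begin{lemma}\label{L1}
Let $(\e,\theta)$ depend on $n$ and converge, with $a\ge c$. Let $W=n^{-1/2}\sum\xi_n(X_i)$, where $|\xi_n|\le C_0M$ and $\sqrt n|E_{Q_\theta}\xi_n|\le C_0$.

{\rm(a)} For large $n$ and all intervals $J$, one has $\int_{U_\theta\in J}e^WdN_\theta\le C(|J|+\e)$. Here $C$ depends only on $C_0$ and the family.

{\rm(b)} Suppose that $\sqrt nE\xi_n\to\mu$, $\Var\xi_n\to\sigma^2$ and $\Cov(\xi_n,h_\theta)\to0$ under $Q_\theta$. Let $J_n$ be intervals lying within distance $o(a)$ of $\ln v(\theta)$. Assume either that $\e\to0$ and $|J_n|/\e\to\infty$, or that $\lim\e>0$, $|J_n|$ is a positive constant and the non-lattice condition holds. Then
\[
\int_{U_\theta\in J_n}e^WdN_\theta\sim|J_n|\,e^{\mu+\sigma^2/2}.
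\]
\end{lemma}

\pf{Proof}
Let $\tilde Q$ be the law of one observation with density proportional to $e^{\xi_n/\sqrt n}$ with respect to $Q_\theta$. The integral equals
\[
\big(E_{Q_\theta}e^{\xi_n/\sqrt n}\big)^n\;av\sqrt{2\pi}\;\tilde Q^n(U_\theta\in J).
\]
The first factor is bounded, and in (b) it tends to $e^{\mu+\sigma^2/2}$. Under $\tilde Q$, the variable $h_\theta$ has variance $v^2+o(1)$ and a bounded third absolute moment. In (b) its mean is $o(n^{-1/2})$. The Berry--Esseen error, multiplied by $av\sqrt{2\pi}$, is $O(\e)$. This proves (a) and the first case of (b).

The second case follows by the argument for the non-lattice local limit theorem \cite{St}. The characteristic functions of $h_\theta$ under $\tilde Q$ converge locally uniformly to that of a non-lattice law. Their moduli are therefore at most $e^{-cs^2}$ near $s=0$, and eventually at most $1-c$ on any compact set not containing $0$. Let $G$ be continuous and integrable with a compactly supported Fourier transform. Fourier inversion and dominated convergence give
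\[
v\sqrt{2\pi n}\;E_{\tilde Q}\,G\Big(\sum h_\theta(X_i)-x_n\Big)\to\int G\qquad\text{if }x_n=o(\sqrt n).
\]
The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close. This proves (b). \hfill$\Box$

\medskip
In Lemmas \ref{L2}--\ref{L4} we assume that $a\to\infty$, so that $\bar\alpha\sim\alpha(n)$, and that either $\e\to0$ or the non-lattice condition holds. The base point $\theta\in[0,3\theta_0/4]$ and the number $m=o(a)$ may depend on $n$. Introduce the arc length $y(\theta)=a\int_0^\theta j(s)\,ds$, define $\theta[t]$ by $y(\theta[t])=y(\theta)+t$, and put
\[
V_t=U_{\theta[t]}-U_\theta,\qquad Z=\frac1{j(\theta)\sqrt n}\sum_{i=1}^nh_\theta'(X_i).
\]

\begin{lemma}\label{L2}
{\rm(a)} Restrict $N_\theta$ to $\{U_\theta-m\in J\}$, where $J$ is a bounded interval. Then the image of this measure under $(U_\theta-m,Z)$ converges weakly to $1_J(u)\,du\,\varphi(z)dz$. If $t_n\to t$, then $V_{t_n}-(tZ-t^2/2)\to0$ in this measure.

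{\rm(b)} If $|J|=1$ and $s,t$ are bounded, then $\int_{U_\theta\in J}e^{sV_t}dN_\theta\le C$, wherever $J$ lies.

{\rm(c)} If $|J|=1$, then $N_\theta(U_\theta\in J,\ V_t\ge0)\le Ce^{-ct^2}$ for all $t$ with $|\theta[t]|\le\theta_0$.
\end{lemma}

\pf{Proof}
For bounded $t$ we have $V_t=n^{-1/2}\sum\xi_n(X_i)+o(1)$, where
\[
\xi_n=a(h_{\theta[t]}-h_\theta)=t\,h_\theta'/j(\theta)+o(1)M .
\]
As $e^{\xi_n/\sqrt n}$ is the density of $Q_{\theta[t]}$ with respect to $Q_\theta$, its mean is one. Expanding it gives $\sqrt nE_{Q_\theta}\xi_n=-t^2/2+o(1)$. Now (b) follows from Lemma \ref{L1}(a). By \eqref{orth}, Lemma \ref{L1}(b) applies to all linear combinations of $Z$ and $V_{t_n}$ and all subintervals of $J$. The continuity theorem for Laplace transforms yields (a).

For (c), put $\vartheta=\theta[t]$ and bound the indicator of $\{V_t\ge0\}$ by $e^{V_t/2}$. The squared Hellinger distance between the one-observation laws $Q_\theta$ and $Q_\vartheta$ is at least
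\[
c\,\e^2E_0\big[(h_\vartheta-h_\theta)^2e^{-C\e M}\big]\ge c\,\e^2(\vartheta-\theta)^2 .
\]
The last step holds on a small rectangle, where the difference quotient of $h$ is close to the non-zero function $h'$ at the origin. So the $n$th power of the Hellinger affinity is at most $e^{-ct^2}$. Under the product law whose marginal density is proportional to $e^{\e(h_\theta+h_\vartheta)/2}$, the Berry--Esseen theorem bounds the probability of $\{U_\theta\in J\}$ by $C/a$. The change of measure used in Lemma \ref{L1} now gives (c). \hfill$\Box$

\begin{lemma}\label{L3}
{\rm(a)} The most powerful test of level $\alpha(n)$ against $\theta>0$ rejects for large $U_\theta$, with a critical value tending to zero. If $\rho(\theta)$ stays in a compact subset of $(0,\infty)$, then $\beta_n^*(\theta)\sim A_\theta/\rho(\theta)$. If $t$ is bounded and $\rho=\rho(\theta[t])$ stays in such a set, then for any tests $\psi$
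\begin{equation}\label{ratio}
\frac{\beta_n(\psi,\theta[t])}{\beta_n^*(\theta[t])}=(1+o(1))\,e^{\rho m}\int(1-\psi)\,\rho\,e^{\rho(U_\theta-m)+(1+\rho)V_t}\,dN_\theta .
\end{equation}
{\rm(b)} Fix $T>0$ and $0<\delta\le1$. Suppose that $-1<\rho(\theta)\le\delta$, and that $\psi=1$ on $\{U_{\theta[t]}>L\}$ for some $|t|\le T$ and $L\ge0$. Then, for $n\ge n_0(T,\delta)$,
\[
\beta_n(\psi,\theta)/\beta_n^*(\theta)\le1+C_T\,\delta\,(L+1)e^{\delta L}.
\]
\end{lemma}

\pf{Proof}
By \eqref{tilt}, the likelihood ratio is increasing in $U_\theta$. By Lemma \ref{L1} with $W=0$, we have $P_0(U_\theta>u)\sim\bar\alpha e^{-u}$ for fixed $u$. In the stated range of $\rho$, also $P_\theta(U_\theta\le u)\sim A_\theta e^{\rho u}/\rho$. This proves the first two assertions. Formula \eqref{ratio} follows because $dN_{\theta[t]}=e^{V_t}dN_\theta$.

In (b), the interval $[-1-1/\delta,-1)$ gives $\beta_n^*(\theta)\ge P_\theta(U_\theta<-1)\ge cA_\theta/\delta$. Further,
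\[
\beta_n(\psi,\theta)-\beta_n^*(\theta)\le P_\theta(U_\theta\ge-1,\ U_\theta+V_t\le L).
\]
The part with $U_\theta\le L$ is at most $CA_\theta(L+1)e^{\delta L}$. On the part with $U_\theta\in[L+i,L+i+1]$, $i=0,1,\dots$, we have $V_t\le-i$. By Lemma \ref{L2}(b) with $s=-2$, its probability is at most $C_TA_\theta e^{\delta(L+i+1)-2i}$. Summation over $i$ proves (b). \hfill$\Box$

\begin{lemma}\label{L4}
Let $\psi_n$ be tests and $0<T\le\infty$. Let $G_n$ be events such that
\[
N_\theta\big(\{(U_\theta-m,Z)\in\mathcal K\}\setminus G_n\big)\to0
\]
for every compact $\mathcal K\subset\mathbb R\times(-T,T)$. Then there are a subsequence and a measurable $q:\mathbb R\to[0,\infty]$ such that, along this subsequence,
\[
\liminf\frac{e^mE_0[\psi_n1_{G_n}]}{\alpha(n)}\ge\int_{-T}^Tq,\qquad
\liminf e^{-\rho_nm}\frac{\beta_n(\psi_n,\theta[t_n])}{\beta_n^*(\theta[t_n])}\ge F(q;\rho,t)
\]
whenever $t_n\to t\in\mathbb R$ and $\rho_n=\rho(\theta[t_n])\to\rho\in(0,\infty)$.
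\end{lemma}

\pf{Proof}
By Lemma \ref{L2}(a), the images of $\psi_n\,dN_\theta$ under $(U_\theta-m,Z)$ converge vaguely along a subsequence to a measure $\chi(u,z)\,du\,\varphi(z)dz$ with $0\le\chi\le1$. Put
\begin{equation}\label{q}
q(z)=\varphi(z)\int\chi(u,z)e^{-u}du .
\end{equation}
Insert continuous cut-off functions of compact support in \eqref{tilt} and \eqref{ratio}, let $n\to\infty$, and then let the cut-offs increase. This gives the first inequality. It also bounds the second lower limit from below by
\[
\int\Big(\int(1-\chi(u,z))\,\rho e^{\rho u}du\Big)e^{(1+\rho)(tz-t^2/2)}\varphi(z)\,dz .
\]
Given $\int\chi e^{-u}du=p\in(0,\infty)$, the Neyman--Pearson lemma shows that the inner integral is smallest for $\chi=1\{u>-\ln p\}$. It is therefore at least $p^{-\rho}$, and this is also true for $p=0$ and $p=\infty$. Substituting $p=q(z)/\varphi(z)$ gives $F(q;\rho,t)$. \hfill$\Box$

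\begin{lemma}\label{L5}
Under the assumptions of Theorem \ref{T2} or \ref{T3}, $\rho(\theta_n)=b/a+O(\e+a^{-2})$. Uniformly for $\theta=O(\e)$, one has $dy/d\rho\sim\kappa a^2/(2\sqrt n)$.
\end{lemma}

\pf{Proof}
The second claim follows from $j\to\kappa\sqrt I/2$ and $\e\rho'\to\sqrt I$. For $\theta=O(\e)$ we have $D_\theta=\frac12a^2\rho(\theta)^2(1+O(\e))$. By Lemma \ref{L3}(a), uniformly for $r/2\le\rho(\theta)\le2r$,
\[
\ln\frac{\beta_n^*(\theta)}{\beta(n)}=\frac{b^2-a^2\rho(\theta)^2}2+O(1+\e a^2).
\]
It remains to exclude smaller $\theta$, for which we use $\beta_n^*(\theta)\ge P_\theta(U_\theta<-1)$. If $0\le\rho(\theta)\le r/2$, this probability is at least $cA_\theta$, which exceeds $\beta(n)$. If $\rho(\theta)<0$, then $dP_\theta/dQ_\theta$ decreases in $U_\theta$, so the probability is at least $Q_\theta(U_\theta<-1)\to1/2$. \hfill$\Box$

\pf{Proof of Theorem \ref{T1}(i)}
Put $x_n=a+b$ and $e_n=n^{-1/2}+x_n^3/n$, so that $x_ne_n\to0$. We use Cram\'er's theorem \cite{Pe,SS} in the following form. Let $S$ be the standardized sum of $n$ i.i.d. variables with mean zero, variance one, skewness $g$ and a finite exponential moment. Then, for $0\le x\le c\sqrt n$,
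\[
P(S>x)=(1-\Phi(x))\exp\Big\{\frac{gx^3}{6\sqrt n}+O\Big(\frac{x^4}n+\frac{1+x}{\sqrt n}\Big)\Big\},
\]
with constants depending only on the exponential moment bound. Apply this to $S$ and $-S$. If $g=g_1+O(x_n/\sqrt n)$ and $|x|=O(x_n)$, it follows that
\begin{equation}\label{cr}
P(S\le x)=\Phi\Big(x-\frac{g_1x^2}{6\sqrt n}+O(e_n)\Big),
\end{equation}
and likewise for $P(S<x)$.

Let $0<\theta\le3x_n/\sqrt{nI}$. Let $Y_0$ and $Y_1$ be $\ell_0'$ and $\bar\ell_\theta$, standardized under $P_0$. By \eqref{cr}, the test of exact size $\alpha(n)$ based on $n^{-1/2}\sum_iY_l(X_i)$ has a critical value
\[
k_l=a+g_1a^2/(6\sqrt n)+O(e_n),\qquad l=0,1.
\]
Every critical value of this form gives a size equivalent to $\alpha(n)$.

Let $\mu_l$ and $\sigma_l^2$ be the mean and variance of $Y_l$ under $P_\theta$. Then $\mu_l=\theta\sqrt I+O(\theta^2)$, $\sigma_l=1+O(\theta)$, and the skewness is $g_1+O(\theta)$. We have $Y_1-Y_0=O(\theta)M$, and hence $E_0(Y_1-Y_0)Y_0=-\frac12E_0(Y_1-Y_0)^2=O(\theta^2)$. Therefore
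\begin{align*}
\mu_1-\mu_0&=E_0(Y_1-Y_0)(e^{\ell_\theta}-1)=\theta\sqrt I\,E_0(Y_1-Y_0)Y_0+O(\theta^3)=O(\theta^3),\\
\sigma_1^2-\sigma_0^2&=E_0(Y_1^2-Y_0^2)(e^{\ell_\theta}-1)-(\mu_1^2-\mu_0^2)=O(\theta^2).
\end{align*}
So the two numbers $(k_l-\sqrt n\mu_l)/\sigma_l$ are $O(x_n)$ and differ by $O(e_n)$. By \eqref{cr}, the two errors of the second kind have the ratio $\exp\{O(x_ne_n)\}\to1$. The error for $l=1$ is $\beta_n^*(\theta)$. At $\theta=3x_n/\sqrt{nI}$ it is smaller than $\beta(n)$, so all of $(0,\theta_n]$ has been covered. The argument applies both to the score test of exact size and to $\psi_n^{(1)}$. \hfill$\Box$

\pf{Proof of Theorem \ref{T1}(ii)}
Sufficiency follows from (i). For necessity, pass to a subsequence with $b\ge cn^{1/4}$.

Suppose first that $a\ge cn^{1/4}$ along a further subsequence. Choose $r>0$ with $b\ge ra$. Replacing $b$ by $ra$ does not increase $R_n$. Theorems \ref{T2} and \ref{T3}, which are proved independently below, then give $\limsup R_n>1$.

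There remains the case $a=o(n^{1/4})$, and we may assume that $a$ has a limit in $(0,\infty]$. The data processing inequality for the Kullback--Leibler distance gives
\[
\tfrac12\ln(1/\beta_n^*(\theta))-\ln2\le-nE_0\ell_\theta\le Cn\theta^2 .
\]
Hence, for a small fixed $\delta$, the two alternatives $\vartheta_l=l\delta n^{-1/4}$, $l=1,2$, lie in $(0,\theta_n]$. We mark quantities belonging to $\vartheta_l$ by the index $l$. Then $\rho_l\sim l\delta\sqrt I\,n^{1/4}/a\to\infty$ and $\e\rho_l\to0$.

Let $\psi_l^*$ be the most powerful test against $\vartheta_l$, with critical value $u_l$ for $U_l$. We have $u_l\to0$. For $a\to\infty$ this is Lemma \ref{L3}(a). For bounded $a$ it holds because $U_l/a+a$ is asymptotically standard normal under $P_0$. Lemma \ref{L1}(a), applied to intervals of length $1/\rho_l$, gives $\beta_n^*(\vartheta_l)\le CA_le^{\rho_lu_l}/\rho_l$. For every test $\psi$ of level $\alpha(n)$, the Neyman--Pearson argument and \eqref{tilt} give
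\[
\beta_n(\psi,\vartheta_l)-\beta_n^*(\vartheta_l)\ge\frac{A_l}{\bar\alpha}\,E_0\Big[|\psi-\psi_l^*|\,\big|e^{(1+\rho_l)U_l}-e^{(1+\rho_l)u_l}\big|\Big].
\]
Put $S_l=\rho_1(U_l-u_l)$ and $G=\{S_1S_2<0,\ |S_1|\ge1,\ |S_2|\ge1\}$. On $G$ we have $|\psi-\psi_1^*|+|\psi-\psi_2^*|=1$. Dividing by $\beta_n^*(\vartheta_l)$ and adding, we get
\begin{equation}\label{two}
R_n-1\ge c\,\rho_1P_0(G)/\bar\alpha .
\end{equation}
Now $S_2-S_1=W+s_n$, where $s_n$ is non-random and $W=n^{-1/2}\sum\xi_n(X_i)$. Here $\xi_n$ is $\rho_1a(h_2-h_1)$ centered under $Q_1$, so that $\xi_n=\delta^2\sqrt I\,h_1'+o(1)M$. By \eqref{orth}, Lemma \ref{L1}(b) applies to all multiples of $W$, with intervals of length $1/\rho_1$. For $W$ itself, $\mu=0$ and $\sigma>0$.

If $s_n\ge0$, then $G$ contains $\{-2\le S_1\le-1,\ W\ge3\}$. Otherwise $G$ contains $\{1\le S_1\le2,\ W\le-3\}$. Each of these events has $N_1$-measure equivalent to $(1-\Phi(3/\sigma))/\rho_1$, and $U_1\to0$ on it. By \eqref{tilt}, the right side of \eqref{two} stays away from zero. \hfill$\Box$

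\pf{Proof of Theorems \ref{T2} and \ref{T4}}
Take as base point the solution $\theta_*$ of $\rho(\theta_*)=0$, and let $m=0$. By Lemma \ref{L5}, a $\rho$-sequence satisfies $\rho(\vartheta_n)\to\rho$ and has the form $\theta_*[t_n]$ with $t_n\to\nu\rho$. Apply Lemma \ref{L4} with $T=\infty$ and $G_n$ the whole sample space. It gives a function $q$ with $\int q\le1$. Increasing $q$ to a probability density does not increase $F$. This proves Theorem \ref{T4}(i).

For every $\rho\in(0,r]$, the range $(0,\theta_n]$ contains a $\rho$-sequence. Applying the above along a subsequence which realizes $\liminf R_n$, we obtain $\liminf R_n\ge R(r,\Delta)$.

Conversely, given a density $q$, put $\omega=\ln(\varphi/q)$. Then $\int e^{-\omega}\varphi=1$ and
\[
F(q;\rho,\nu\rho)=\int e^{\rho\omega}k_\rho,\qquad k_\rho(z)=e^{(1+\rho)(\nu\rho z-\nu^2\rho^2/2)}\varphi(z).
\]
The functions $k_\rho$, $0<\rho\le r$, have a common integrable majorant $k$. Truncating $\omega$ at $\pm L$ increases $\int e^{-\omega}\varphi$ by at most $e^{-L}$, and $F$ by at most $\int_{\omega<-L}k$. Take $L$ large, approximate the truncated function boundedly and almost everywhere by continuous functions, and add a small positive constant. Since $F\ge1$, we obtain a bounded continuous $\tilde\omega$ with
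\[
\int e^{-\tilde\omega}\varphi<1,\qquad\int e^{\rho\tilde\omega}k_\rho\le(1+\eta)F(q;\rho,\nu\rho)\quad\text{for }0<\rho\le r.
\]
Let $\psi_n$ reject if $U_{\theta_*}>\tilde\omega(Z)$. We pass to the limit in \eqref{tilt} and \eqref{ratio} by Lemma \ref{L2}(a). Lemma \ref{L2}(b) supplies uniform integrability and controls the tails in $u$. It follows that $E_0\psi_n/\alpha(n)\to\int e^{-\tilde\omega}\varphi<1$, and that the error ratio along a $\rho$-sequence tends to $\int e^{\rho\tilde\omega}k_\rho$. This proves Theorem \ref{T4}(ii).

This convergence is uniform on the part of $(0,\theta_n]$ where $\rho(\theta)\ge\delta>0$. The whole range has bounded arc length. So, on the remaining part, Lemma \ref{L3}(b) with $L=\sup|\tilde\omega|$ bounds the ratio by $1+C\delta$. Letting $\delta\to0$ and $\eta\to0$, and minimizing over $q$, gives $\limsup R_n\le R(r,\Delta)$.

The choice $q=\varphi$ shows that $R(r,\Delta)<\infty$. Every density $q$ has total variation distance at least $\Phi(\Delta/4)-\frac12$ from one of the laws $N(\Delta/2,1)$ and $N(\Delta,1)$. The inequalities of Jensen and Pinsker, used at $\rho=r/2$ or $\rho=r$, give $\ln R(r,\Delta)\ge r(\Phi(\Delta/4)-\frac12)^2>0$. \hfill$\Box$

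\pf{Proof of Theorems \ref{T3} and \ref{T5}}
Under the assumptions of Theorem \ref{T3}, Lemma \ref{L5} gives $d_n\sim\Delta_n$ and $r_n\to r$. If $a=o(\sqrt n/\ln n)$, it also gives $(r_n-b/a)\ln\Delta_n\to0$. So it suffices to prove Theorem \ref{T5}.

\smallskip\emph{Step 1: allocation of the level.} Put
\[
H=\frac{d_n}{\ln d_n},\qquad\Pi_\rho=\int\varphi^{1+\rho}=\frac{(2\pi)^{-\rho/2}}{\sqrt{1+\rho}},\qquad\bar R=\Pi_{r_n}H^{r_n}.
\]
We have to show that $R_n\sim\bar R$. (The constant $\Pi_\rho$ is familiar from minimax R\'enyi redundancy at a fixed order \cite{YAV}. The logarithm in $H$ arises because the order varies with the alternative.)

On the whole rectangle, $dy/d\rho\asymp a\e\asymp d_n$. In particular $a\to\infty$, $\ln H=o(a)$ and $y(\theta_n)\asymp d_n$. Within arc length $o(d_n)$ of $\theta_n$ we have $dy/d\rho\sim d_n/r$. Define
\[
x(\theta)=\frac{y(\theta_n)-y(\theta)}H,\qquad
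m(\theta)=\frac{\ln\bar R-\ln\Pi_\rho}\rho\quad\text{with }\rho=\max\{\rho(\theta),r_n/2\}.
\]
For large $n$,
\begin{equation}\label{eq}
\Pi_{\rho(\theta)}e^{\rho(\theta)m(\theta)}\le\bar R\quad\text{if }\rho(\theta)>0,\qquad\text{with equality if }\rho(\theta)\ge r_n/2,
\end{equation}
because $\Pi_\rho e^{\rho m}$ increases in $\rho$ when $m$ is large.

We have $m(\theta_n)=\ln H$. Where $r_n/2<\rho\le2r$, we have $dm/d\rho\sim-r\rho^{-2}\ln H$. Hence $dm/dx\asymp1$ there, and $dm/dx\to1$ for bounded $x$. Where $\rho\le r_n/2$, the function $m$ is constant and equals $2\ln H+O(1)$. Thus $m=\ln H+x+o(1)$ for bounded $x$, and $|dm/dy|\le C/H$. The part with $\rho\le r_n/2$ contributes $O(d_n/H^2)=o(1)$ to the integral of $e^{-m}$ in $y$. Dominated convergence on the other part yields, for fixed $0<\eta<1$,
\begin{equation}\label{mass}
\int_0^{y(\theta_n)+\sqrt H}e^{-m}dy\to1,\qquad\int_{\eta\le x\le1/\eta}e^{-m}dy\to e^{-\eta}-e^{-1/\eta}.
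\end{equation}
Riemann sums with any fixed mesh in $y$ have the same limits.

\smallskip\emph{Step 2: upper bound.} Take the grid points $\vartheta_k$ with $y(\vartheta_k)=k\eta\in[0,y(\theta_n)+\sqrt H]$. Let $\psi_n$ reject if
\begin{equation}\label{opt}
\max_k\{U_{\vartheta_k}-m(\vartheta_k)\}>u_0:=\eta-\ln\sqrt{2\pi}.
\end{equation}
We bound its size by counting local maxima, as in the tube method \cite{Ht}. At an interior maximizing index $k$, with $\vartheta_k$ as base point, we have $U_{\vartheta_k}-m(\vartheta_k)>u_0$ and $V_{\pm\eta}\le C/H$. In the limit the last two conditions mean $|z|\le\eta/2$. By \eqref{tilt} and Lemma \ref{L2}, this event has $P_0$-probability
\[
\bar\alpha\,e^{-m(\vartheta_k)}\big\{e^{-u_0}(2\Phi(\eta/2)-1)+o(1)\big\}\le\bar\alpha\,e^{-m(\vartheta_k)}\{\eta e^{-\eta}+o(1)\},
\]
uniformly in $k$. The two end points contribute $O(\bar\alpha/H)$. By \eqref{mass}, $E_0\psi_n\le(e^{-\eta}+o(1))\alpha(n)$. So the test has level $\alpha(n)$ for large $n$.

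Let $\delta=\min\{1,r/4\}$. If $\rho(\theta)\le\delta$, Lemma \ref{L3}(b) with the nearest grid point and $L=2\ln H+C$ bounds the error ratio by $CH^{2\delta}\ln H=o(\bar R)$.

Now take as base points any alternatives with $\delta\le\rho(\theta)\le r_n$, and let $m=m(\theta)$. Along a subsequence, $\rho(\theta)\to\rho$, and the positions of the grid points relative to $y(\theta)$ converge to a two-sided lattice $\{t_k\}$ of mesh $\eta$. Use \eqref{ratio} with $t=0$, and keep only the acceptance conditions with $|t_k|\le T$, where $T\ge1$. Acceptance with $U_\theta-m\ge i$ forces $V\le C-i$ at the nearest grid point. Hence Lemma \ref{L2}(b) with $s=-r-2$ controls the upper tail in $u$, and with $s=0$ the lower tail. By Lemma \ref{L2}(a),
\[
\limsup e^{-\rho(\theta)m}\frac{\beta_n(\psi_n,\theta)}{\beta_n^*(\theta)}\le\int\exp\Big\{\rho\Big(u_0-\max_{|t_k|\le T}(t_kz-t_k^2/2)\Big)\Big\}\varphi(z)\,dz .
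\]
As $T\to\infty$, the maximum increases to at least $z^2/2-\eta^2/8$. The right side therefore decreases to at most $e^{\rho(\eta+\eta^2/8)}\Pi_\rho$. By \eqref{eq}, $\limsup R_n/\bar R\le e^{r(\eta+\eta^2/8)}$, and $\eta$ is arbitrary.

\smallskip\emph{Step 3: lower bound.} Suppose that, along a subsequence, tests $\psi_n$ of level $\alpha(n)$ have error ratios at most $B\bar R$ on $(0,\theta_n]$, for a constant $B>0$. We show that $B\ge1$.

Fix $T$ and $\eta$. Take the grid points with $y(\vartheta_k)=2Tk$ and $\eta\le x(\vartheta_k)\le1/\eta$. The events
\[
G^k=\{U_{\vartheta_k}>U_{\vartheta_l}\text{ for all other grid points }\vartheta_l\}
\]
are disjoint. Choose any sequence $k=k(n)$, with base point $\vartheta_k$ and $m=m(\vartheta_k)$. For a fixed integer $l\ne0$, the limit $2Tl(z-Tl)$ of $V_{2Tl}$ is negative when $|z|<T$. By Lemma \ref{L2}(c), the events $\{V_{2Tl}\ge0\}$ with $|l|>l_0$ have, on a bounded window in $u$, a total measure which is uniformly small for large $l_0$. So $G^k$ satisfies the hypothesis of Lemma \ref{L4}.

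For every fixed $t$, the point $\vartheta_k[t]$ eventually lies in $(0,\theta_n]$, and $\rho(\vartheta_k[t])\to r$. By \eqref{eq} and $|dm/dy|\le C/H$, also $\bar R\exp\{-\rho(\vartheta_k[t])m\}\to\Pi_r$. The function $q$ of Lemma \ref{L4} therefore satisfies $F(q;r,t)\le B\Pi_r$ for all $t$. Integrate this over $|t|\le T+\sqrt T$ and apply Jensen's inequality:
\[
2(T+\sqrt T)B\Pi_r\ge\int_{-\sqrt T}^{\sqrt T}\varphi^{1+r}\cdot\int_{-T}^Tq^{-r}
\ge\int_{-\sqrt T}^{\sqrt T}\varphi^{1+r}\cdot2T\Big(\frac1{2T}\int_{-T}^Tq\Big)^{-r}.
\]
Thus $\int_{-T}^Tq\ge2T\zeta_TB^{-1/r}$, where $\zeta_T$ depends only on $T$ and $r$, and $\zeta_T\to1$ as $T\to\infty$. The argument applies to every subsequence and every choice of $k(n)$. Hence, uniformly in $k$,
\[
E_0[\psi_n1_{G^k}]\ge\big(\zeta_TB^{-1/r}-o(1)\big)\,\alpha(n)\,2Te^{-m(\vartheta_k)} .
\]
Summing over $k$ and using \eqref{mass} gives $1\ge\zeta_TB^{-1/r}(e^{-\eta}-e^{-1/\eta})$. Letting $T\to\infty$ and $\eta\to0$, we obtain $B\ge1$. \hfill$\Box$

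\pf{Proof of Corollary \ref{K1}}
Use the base point $\theta_*$ and write $U=U_{\theta_*}$. We claim that each statistic, after an increasing non-random affine transformation, equals $U+\nu\rho_0Z+o(1)$ in $N_{\theta_*}$-measure on sets where $(U,Z)$ is bounded.

For the score statistic this follows from Lemma \ref{L2}(a), since $0=\theta_*[t_n]$ with $t_n\to-\nu$. For the other two, \eqref{tilt} gives
\[
\mathcal L(\theta)=(1+\rho(\theta))(U_\theta-\ln v(\theta))+a^2/2-D_\theta .
\]
As $D_\theta$ attains its minimum $0$ at $\theta_*$, on the sets considered
\[
\mathcal L(\theta_*)=a^2/2+U+o(1),\qquad\mathcal L'(\theta_*)=\rho'(\theta_*)(U+\nu Z+o(1))=O(1/\e).
\]
Here $a\asymp n^{1/4}$ and $E_{Q_{\theta_*}}\ell''_{\theta_*}=-I+O(\e)$. By Chebyshev's inequality, outside an event of $N_{\theta_*}$-measure $O(an^{-4/5})=o(1)$,
\[
|\mathcal L''(\theta)+nI|\le n^{9/10}+Cn|\theta-\theta_*|\qquad\text{for all }\theta .
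\]
For small $\theta_0$ this makes $\mathcal L''\le-nI/2$. Consequently $\hat\theta-\theta_*=(1+o(1))\mathcal L'(\theta_*)/(nI)$ and $\mathcal L(\hat\theta)-\mathcal L(\theta_*)=O(a^{-2})$. This proves the claim.

Along a subsequence of any given subsequence, the transformed critical values converge to some $k\in[-\infty,\infty]$. In Lemma \ref{L4} we then have $\chi=1\{u+\nu\rho_0z>k\}$. By \eqref{q}, $q$ is a multiple of $\varphi(\cdot-\nu\rho_0)$. Since $\int q\le1$, it follows that $q\le\varphi(\cdot-\nu\rho_0)$. Finally, $F(\varphi(\cdot-t_0);\rho,t)=\exp\{\rho(1+\rho)(t-t_0)^2/2\}$. \hfill$\Box$

\pf{Proof of Corollary \ref{K2}}
For $\gamma\le\frac14$, apply Theorem \ref{T1}(i). For $\gamma>\frac14$ and $\kappa>0$, Theorem \ref{T2} with $a=b=n^{1/4}$ gives $\lim R_n>1$.

Put $s=-d\ln f/dx$, so that $\ell_0'=s$ and $\ell_0''=-ds/dx$. Then $\kappa=0$ means that $ds/dx=c_0+c_1s$ on the whole line. For $c_1=0$, the density is normal. For $c_1\ne0$, it is proportional to $\exp\{c_2x-c_3e^{c_1x}\}$, and integrability makes it log-gamma. For these densities, $\ell_\theta$ is an increasing affine function of $s$ for every $\theta>0$. The score test is then uniformly most powerful, and $R_n=1$. \hfill$\Box$

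\end{document}
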